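\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\begin{frontmatter}

\title{The exact asymptotic risk of learning the stochastic $H_\infty$ Riccati solution under scalar multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
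In this article, we determine how accurately the Riccati solution of a continuous-time stochastic $H_\infty$ control problem with unknown coefficients can be learned from exact state measurements of long total duration. First, we prove a local asymptotic minimax lower bound that holds for every adaptive exploration strategy. Its constant is given by a Lyapunov equation and, in the spectral norm, contains no dimensional factor. Then, we show that the constant is exact. With one Brownian motion, continuous observation and state resets, this holds for every system that has a stabilizing solution, because all parameters but one can be recovered without error. If the system is controllable and its diffusion matrix has rank at least two, an explicit algorithm attains the bound from a single sampled trajectory, as the duration grows and the sampling step shrinks at arbitrary rates. The same holds for almost all systems with a stabilizing solution and fewer Brownian motions than states. Finally, we construct systems with $n$ states on which the asymptotic variance of the least squares policy iteration of Sun and Jia is at least $n^3/8$ times the optimum, for every repeated experiment that has finite fourth moments and gives a regression of full rank.
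\end{abstract}

\begin{keyword}
Reinforcement learning \sep stochastic $H_\infty$ control \sep multiplicative noise \sep minimax lower bound \sep policy iteration.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Stochastic $H_\infty$ control seeks a feedback that limits the effect of the worst disturbance on a plant whose coefficients are perturbed by white noise \cite{HP}. As in the deterministic theory \cite{BB}, the feedback is read off from the saddle point of a linear-quadratic zero-sum game, and hence from the stabilizing solution $P$ of a game algebraic Riccati equation (GARE) \cite{SYZ}. In 2011, Dragan and Ivanov \cite{DI} gave an iteration that computes $P$ from known coefficients.

For unknown coefficients, adaptive dynamic programming replaces the Lyapunov equations of policy iteration (PI) by regressions on measured data. In 2012, Jiang and Jiang \cite{JJ} did this for deterministic regulators. Afterward, Bian et al.\ \cite{BJJ} and Pang and Jiang \cite{PJ} treated multiplicative noise. In 2024, Sun and Jia \cite{SJ} gave a model-free PI for the stochastic $H_\infty$ problem with one Brownian motion. They showed that both of its loops tolerate small errors, and remarked that more sample paths and a finer grid make the errors small. In 2026, Wang \cite{Wang} treated games with several Brownian motions. These results leave open how much data is necessary and whether the regression uses the data well.

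Such questions are well understood for additive noise in discrete time. Tu and Recht \cite{TR} found dimensional gaps between model-free and model-based methods, and \cite{WSJ,Lee} proved local minimax lower bounds, whose constants depend on the exploration. For multiplicative noise, Jankunas and Khasminskii \cite{JK} proved in 1997 that maximum likelihood is asymptotically efficient for uncontrolled, continuously observed equations, and Xing et al.\ \cite{Xing} analyzed least squares in discrete time. The closest work is that of Liu and Wang \cite{LW} in 2026. They estimate a controlled system with one Brownian motion from a trajectory of duration $T$ sampled with step $h$. Under excitation conditions and uniformly bounded twelfth moments, their least squares drift estimator has error $O_P(T^{-1/2}+h)$. We know of no earlier lower bound for this model under arbitrary exploration, and of no estimator shown to be optimal for it.

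In this article, we find how far the accuracy of the method in \cite{SJ} can be improved. The contributions are as follows, stated for one Brownian motion and for systems that have a stabilizing solution.
\begin{itemize}
\item We prove that, in the local asymptotic minimax sense, no method has a smaller error in $P$ than $\xi\,\Pi/\sqrt T$, where $\xi$ is one standard normal variable and $\Pi$ solves the Lyapunov equation \eqref{Pi}. Inputs of any size, adaptive feedback and state resets are all allowed. For the evaluation error $\Delta M$ of \cite{SJ} we obtain a bound for every finite $T$.
\item We prove that these bounds are exact. With continuous observation and resets, no further assumption is needed. For controllable systems whose diffusion matrix has rank at least two, an explicit algorithm attains the bound for $P$ from one sampled trajectory as $T\to\infty$ and $h\to0$. Compared with \cite{LW}, its constant is optimal, it has no $O(h)$ term, and it needs no stability or moment assumption. The result extends to almost all systems with fewer Brownian motions than states.
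\item We prove that the choice of exploration cannot repair the regression of \cite{SJ}. On an explicit family with $n$ states, its asymptotic variance is at least $n(n+1)^2/8$ times the optimum, for every repeated experiment with finite fourth moments and a regression of full rank. For such experiments, ordinary least squares for the drift is also inefficient whenever the diffusion matrix has rank at least two.
\end{itemize}

Several ingredients are classical. Two diffusion laws are singular unless their drifts differ within the range of the diffusion coefficient \cite[Chapter 7]{LS}, and Merton \cite{Merton} observed that the accuracy of the drift of a geometric Brownian motion depends only on the duration. Lemma \ref{alg} is a reflexivity statement of the kind studied in \cite{Larson}. Estimating equations built on exact conditional moments come from \cite{BS}, and our bound over all designs is in the spirit of Elfving \cite{Elfving}.

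The paper proceeds as follows. Section 2 describes the problem and the admissible experiments. Section 3 proves the lower bound, and Section 4 attains it. Section 5 analyzes least squares PI. Finally, Section 6 gives two examples.

Notations: $\Sy^n$ is the space of real symmetric $n\times n$ matrices. We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The symbol $\|\cdot\|$ denotes any fixed norm. The superscript $+$ denotes the pseudoinverse, and $\wedge$ the exterior product. The symbols $O_P$ and $o_P$ denote orders in probability, and $c$ is a positive constant that may change from line to line.

\section{Problem formulation and preliminaries}

Let $W=(W_1,\dots,W_d)^\top$ be a standard Brownian motion, and consider
\begin{equation}\label{sde}
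dX(s)=[AX(s)+B_1u(s)+B_2v(s)]\,ds+\sum_{j=1}^d[C_jX(s)+D_ju(s)]\,dW_j(s),
\end{equation}
with state $X\in\R^n$, control $u\in\R^{m_1}$, disturbance $v\in\R^{m_2}$ and unknown coefficients. The model of \cite{SJ} is the case $d=1$, in which we drop the index $j$. Put $m=m_1+m_2$, $p=n+m$, $z=(X^\top,u^\top,v^\top)^\top$, and
\[
E=[I_n\ \ 0\ \ 0],\qquad F=[A\ \ B_1\ \ B_2],\qquad G_j=[C_j\ \ D_j\ \ 0],\qquad \sigma(z)=[G_1z,\dots,G_dz].
\]
Then \eqref{sde} reads $dX=Fz\,ds+\sigma(z)\,dW$. We call $\Sigma=(F,G_1,\dots,G_d)$ a system. For $Z\in\Sy^p$ and $\theta\in\R^d$, define
\[
\cG(Z)=\sum_jG_jZG_j^\top,\qquad G[\theta]=\sum_j\theta_jG_j,\qquad \Sigma_\theta=(F+G[\theta],G_1,\dots,G_d).
\]
Note that $G[\theta]z=\sigma(z)\theta$ and $\cG(zz^\top)=\sigma(z)\sigma(z)^\top$.

The performance index is $\Ex\int_0^\infty(X^\top QX+u^\top Ru-\gamma^2|v|^2)\,ds$, where $Q\ge0$, $R>0$ and $\gamma>0$ are known. For $Y\in\Sy^n$ and a gain $L=[L_u^\top\ L_v^\top]^\top\in\R^{m\times n}$, let $\Lambda_L=[I_n\ L^\top]^\top$ and
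\[
M(Y)=\operatorname{diag}(Q,R,-\gamma^2I)+F^\top YE+E^\top YF+\sum_jG_j^\top YG_j,\qquad
\cL_L(Y)=\Lambda_L^\top[M(Y)-M(0)]\Lambda_L .
\]
The matrix $M(Y)$ is the one that policy evaluation estimates in \cite[Section 4]{SJ}. It depends on the system only through $(F,\cG)$. The feedback $(u,v)=LX$ is mean-square stabilizing if and only if $\cL_L$ is Hurwitz, and then $L$ is called a stabilizer.

\begin{definition}
A matrix $P\in\Sy^n$ is a stabilizing solution of the GARE if $R+\sum_jD_j^\top PD_j>0$ and
\begin{equation}\label{gare}
M(P)\Lambda_{L^*}=0\quad\text{for some stabilizer }L^*.
\end{equation}
\end{definition}

The last $m$ rows of \eqref{gare} determine the saddle point gain $L^*$. Substituting it into the first $n$ rows gives the usual form of the GARE.

\begin{assumption}\label{A1}
The GARE of $\Sigma$ has a stabilizing solution $P$.
\end{assumption}

Write $A_*=F\Lambda_{L^*}$, $C_{*j}=G_j\Lambda_{L^*}$ and $\cL_*=\cL_{L^*}$. Define $\Pi_j\in\Sy^n$ and $\Pi[\theta]=\sum_j\theta_j\Pi_j$ by
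\begin{equation}\label{Pi}
\cL_*(\Pi_j)+C_{*j}^\top P+PC_{*j}=0 .
\end{equation}
Since $-\cL_*^{-1}$ preserves the semidefinite order, we have the dimension-free bound
\[
\|\Pi_j\|_2\le2\,\|P\|_2\,\|C_{*j}\|_2\,\|\cL_*^{-1}(I_n)\|_2 .
\]

\begin{lemma}\label{ric}
A system has at most one stabilizing solution. Under Assumption \ref{A1}, there is a smooth map $\mathcal P$ near $(F,\cG)$ such that $\mathcal P(F',\cG')$ is the stabilizing solution whenever $(F',\cG')$ comes from a system, with any number of Brownian motions. Moreover,
\[
P_\theta:=\mathcal P(F+G[\theta],\cG)=P+\Pi[\theta]+O(|\theta|^2).
\]
\end{lemma}

\begin{proof}
If $(P,L)$ and $(P',L')$ satisfy \eqref{gare}, then $\Lambda_L^\top[M(P)-M(P')]\Lambda_{L'}=0$. Let $X$ and $X'$ solve the two closed-loop equations with the same $W$ and arbitrary initial states. By It\^o's formula, $\Ex[X^\top(P-P')X']$ is constant in time. It also tends to zero, so $P=P'$.

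After $L^*$ is eliminated, \eqref{gare} says that the Schur complement of the lower right $m\times m$ block of $M(P)$ vanishes. The differential of this Schur complement is $\Lambda_{L^*}^\top(dM)\Lambda_{L^*}$. Its derivative in $P$ is therefore the invertible operator $\cL_*$, and its derivative in $F$ along $G_j$ is $C_{*j}^\top P+PC_{*j}$. The implicit function theorem gives $\mathcal P$ and the expansion. Positivity and the Hurwitz property persist by continuity.
\end{proof}

We now specify what a learning method may do. As in \cite{SJ}, it chooses both $u$ and $v$ while collecting data.

\begin{definition}
An experiment of duration $T$ consists of a random seed $\varrho$, independent of $W$, and nonanticipative rules. From $\varrho$ and the past of the state, the rules choose the initial state, the inputs, and finitely many times at which the state is reset to a chosen value. For every system, the resulting equations must have a pathwise unique strong solution on $[0,T]$. The record is $(\varrho,z(\cdot))$, and an estimator is a measurable function of the record.
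\end{definition}

Independent sample paths are covered by placing them end to end, so that $T$ is their total length. Sampled data are a function of the record.

\section{Lower bound for arbitrary exploration}

In this section, we consider the systems $\Sigma_\theta$. We write $\Pb_\theta$ and $M_\theta$ for their laws and evaluation matrices, so that
\[
M_\theta(Y)=M(Y)+S_Y[\theta],\qquad S_Y[\theta]=G[\theta]^\top YE+E^\top YG[\theta].
\]
Experiments and estimators may depend on $\Sigma$, but not on $\theta$. Let $\xi\sim\mathcal N(0,I_d)$.

\begin{lemma}\label{gir}
For every experiment of duration $T$, the record under $\Sigma_\theta$ is a function, not depending on $\theta$, of
\[
\bar\theta=\theta+W(T)/T\sim\mathcal N(\theta,I_d/T)
\]
and of a random element that is independent of $\bar\theta$ and whose law does not depend on $\theta$.
\end{lemma}

\begin{proof}
Write the record under $\Sigma$ as $\Psi(\varrho,W)$, and put $W^\theta(s)=W(s)+\theta s$. Between resets, the equation of $\Sigma_\theta$ is $dX=Fz\,ds+\sigma(z)\,dW^\theta$. By the Cameron--Martin theorem, there is an equivalent measure under which $(\varrho,W^\theta)$ has the original law of $(\varrho,W)$. Pathwise uniqueness then shows that the record is $\Psi(\varrho,W^\theta)$ almost surely. Finally, $W^\theta(s)=s\bar\theta+[W(s)-sW(T)/T]$, and the pair formed by $\varrho$ and the bracketed Brownian bridge is independent of $W(T)$.
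\end{proof}

\begin{theorem}\label{lower}
The following bounds hold for all experiments and estimators.
\begin{enumerate}[(i)]
\item For all $T>0$, $\epsilon>0$ and $Y\in\Sy^n$,
\[
\sup_{\theta\in\R^d}\Pb_\theta\big(\|\hat M-M_\theta(Y)\|>\epsilon\big)\ge\Pb\big(\|S_Y[\xi]\|>\epsilon\sqrt T\big).
\]
\item Under Assumption \ref{A1}, for all small $r>0$ and all $t>0$,
\begin{align*}
\liminf_{T\to\infty}\sup_{|\theta|\le r}\Pb_\theta\big(\sqrt T\|\hat P-P_\theta\|>t\big)&\ge\Pb\big(\|\Pi[\xi]\|>t\big),\\
\liminf_{T\to\infty}\sup_{|\theta|\le r}T\,\Ex_\theta\|\hat P-P_\theta\|_F^2&\ge\sum_j\|\Pi_j\|_F^2 .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Give $\theta$ the prior $\mathcal N(0,aI_d/T)$, and put $b=\sqrt{a/(1+a)}$. By Lemma \ref{gir}, the conditional law of $\theta$ given $\bar\theta$ and the record is Gaussian with covariance $b^2I_d/T$. Anderson's inequality \cite{Anderson} states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Hence, for every linear map $S$ and every estimator $\hat S$,
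\begin{equation}\label{bayes}
\Pb\big(\sqrt T\|\hat S-S[\theta]\|>t\big)\ge\Pb\big(b\|S[\xi]\|>t\big),
\end{equation}
where the left side is averaged over the prior. Taking $S=S_Y$ and letting $a\to\infty$ proves (i).

For (ii), fix $a$ and let $T\to\infty$. Under the prior, $\Pb(|\theta|\le r)\to1$, and $\sqrt T(P_\theta-P-\Pi[\theta])\to0$ in probability by Lemma \ref{ric}. Apply \eqref{bayes} with $S=\Pi$, $\hat S=\hat P-P$ and $t+\delta$ in place of $t$. Letting $\delta\downarrow0$ gives
\[
\liminf_{T\to\infty}\Pb\big(|\theta|\le r,\ \sqrt T\|\hat P-P_\theta\|>t\big)\ge\Pb\big(b\|\Pi[\xi]\|>t\big).
\]
The first bound follows as $a\to\infty$. For the second, multiply by $2t$, integrate in $t$ and use Fatou's lemma before letting $a\to\infty$.
\end{proof}

\section{Optimal learning for the unknown dynamics case}

Theorem \ref{lower} uses only $d$ of the unknown parameters. In this section, we show that the others cost nothing to leading order. We treat continuous observation first and sampled data second. When resets are not used, we need two assumptions.

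\begin{assumption}\label{A2}
The only subspace that contains the columns of $B_1,B_2,D_1,\dots,D_d$ and is invariant under $A,C_1,\dots,C_d$ is $\R^n$.
\end{assumption}

\begin{assumption}\label{A3}
We have $d<n$, and the $d\times d$ minors of $\sigma(z)$, as polynomials in $z$, are not all zero and have no nonconstant common factor.
\end{assumption}

Assumption \ref{A2} holds if $(A,[B_1\ B_2])$ is controllable. Both assumptions pass from $\Sigma$ to every $\Sigma_\theta$. Let $\Gamma(z)$ be the linear map $y\mapsto y\wedge G_1z\wedge\dots\wedge G_dz$ on $\R^n$, so that $\Gamma(z)\sigma(z)=0$.

\begin{lemma}\label{alg}
\begin{enumerate}[(i)]
\item Under Assumption \ref{A3}, a matrix $H\in\R^{n\times p}$ satisfies $\Gamma(z)Hz\equiv0$ only if $H=G[\theta]$ for some $\theta\in\R^d$.
\item For $d=1$, Assumption \ref{A3} means that $\operatorname{rank}[C\ D]\ge2$. For every $d<n$, it holds for almost all $(C_j,D_j)_{j\le d}$.
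\end{enumerate}
\end{lemma}

\begin{proof}
(i) Over the field of rational functions, the columns of $\sigma(z)$ are independent and $Hz$ lies in their span. Thus $Hz=\sigma(z)\theta(z)$ for a unique rational vector $\theta(z)$, which is homogeneous of degree zero. By Cramer's rule, the product of $\theta_j(z)$ with any $d\times d$ minor is a polynomial. The reduced denominator of $\theta_j$ therefore divides every minor and is constant. So $\theta_j$ is a polynomial of degree zero.

(ii) For $d=1$, the minors are the entries of $Gz$, and the claim is immediate. In general, restrict the minors on rows $1,\dots,d$ and on rows $2,\dots,d+1$ to the plane of the first two coordinates of $z$. Assumption \ref{A3} holds if the resultant of these two binary forms is nonzero. The resultant is a polynomial in the entries of the $C_j$. It is nonzero for $G_jz=z_1e_j+z_2e_{j+1}$, where the forms are $z_1^d$ and $z_2^d$.
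\end{proof}

From now on, $\beta$ is an $m$-dimensional Brownian motion generated by the learner, and $L_0\in\R^{m\times n}$ is any fixed gain. It need not be a stabilizer.

\begin{lemma}\label{dens}
Let Assumption \ref{A2} hold, and apply $(u,v)=L_0X+\beta$ from any initial state. Then $(z(s_1),\dots,z(s_N))$ has a density whenever $0<s_1<\dots<s_N$.
\end{lemma}

\begin{proof}
The process $z$ is an invertible linear image of the diffusion $(X,\beta)$, whose coefficients are affine. By H\"ormander's theorem \cite[Section 2.3]{Nualart}, the transition laws of such a diffusion have densities if the diffusion fields, together with their iterated brackets with the diffusion fields and the Stratonovich drift, span the space at every point.

Put $B=[B_1\ B_2]$, $\bar D_j=[D_j\ 0]$, $\bar A=A+BL_0$ and $\bar C_j=C_j+\bar D_jL_0$. The diffusion fields are the coordinate fields of $\beta$ and the fields $(\bar C_jx+\bar D_j\beta,0)$. The Stratonovich drift is
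\[
\Big(\big(\bar A-\tfrac12\textstyle\sum_j\bar C_j^2\big)x+\big(B-\tfrac12\sum_j\bar C_j\bar D_j\big)\beta,\ 0\Big).
\]
Consider the subspace of vectors $y$ for which the constant field $(y,0)$ is a linear combination of brackets. It contains the columns of $\bar D_j$ and of $B-\frac12\sum_j\bar C_j\bar D_j$, and it is invariant under $\bar C_j$ and $\bar A-\frac12\sum_j\bar C_j^2$. Hence it contains the columns of $B$ and is invariant under $A$ and $C_j$. By Assumption \ref{A2}, it is $\R^n$. The Markov property gives the joint density.
\end{proof}

\subsection{Analysis of continuous observation}

\begin{theorem}\label{cont}
\begin{enumerate}[(i)]
\item For every $T>0$, there are an experiment without resets and an estimator such that, for every system satisfying Assumptions \ref{A2} and \ref{A3}, almost surely
\[
\hat\cG=\cG,\qquad \hat F=F+G[W(T)/T].
\]
\item Let $d=1$ and $0<T'<T$. There are an experiment of duration $T$ with resets and an estimator such that, for every system, almost surely
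\[
\hat\cG=\cG,\qquad \hat F=F+\frac{W(T)-W(T-T')}{T'}\,G .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use the input of Lemma \ref{dens}. For each degree, the determinant of polynomial interpolation is a nonzero polynomial in the nodes. Hence, almost surely, no nonzero polynomial vanishes on the path of $z$. By Fubini's theorem, $\sigma(z(s))$ also has rank $d$ for almost all $s$.

The quadratic variation of $X$ has derivative $\cG(zz^\top)$, so the path determines $\cG$. Choose $G_1',\dots,G_d'$ that produce this $\cG$. Then $\sigma'(z)$ and $\sigma(z)$ have the same range for every $z$. By Lemma \ref{alg}, $\sigma'=\sigma O$ for a constant matrix $O$, and $OO^\top=I_d$. Replacing $(\sigma,W)$ by $(\sigma O,O^\top W)$ changes neither \eqref{sde} nor $G[W(T)]$. We may therefore regard the $G_j$ as known.

Since $\Gamma(z)\sigma(z)=0$,
\begin{equation}\label{wedge}
\int_0^t\Gamma(z)\,dX=\int_0^t\Gamma(z)Fz\,ds,\qquad 0\le t\le T .
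\end{equation}
Thus the path determines the polynomial $\Gamma(z)Fz$. By Lemma \ref{alg}, it determines the component $F^\perp$ of $F$ orthogonal to $G_1,\dots,G_d$. Write $F=F^\perp+G[\theta]$. As $\sigma(z)^+\sigma(z)=I_d$ at almost all times,
\begin{equation}\label{theta}
\hat\theta:=\frac1T\int_0^T\sigma(z)^+\big(dX-F^\perp z\,ds\big)=\theta+\frac{W(T)}T .
\end{equation}
Set $\hat F=F^\perp+G[\hat\theta]$.

These integrals are functions of the record. The one in \eqref{wedge} is an almost sure limit of dyadic Riemann sums. The one in \eqref{theta} is a limit in probability of functions of the path and of the known matrices $F^\perp,G_j$. All systems sharing these matrices have equivalent laws, so a subsequence chosen measurably from these matrices converges almost surely for all of them.

(ii) We hold the inputs constant between resets, so each window can start from any $z\in\R^p$. The first two stages below share the time $T-T'$.

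First, start windows from points $z_i$ such that the matrices $z_iz_i^\top$ form a basis of $\Sy^p$. The right derivatives of the quadratic variation at the starting times give $\cG$. This determines the polynomial $(y^\top Gz)^2$, and hence $G$ up to an irrelevant sign. The right derivatives of \eqref{wedge} then give the quadratic map $z\mapsto Fz\wedge Gz$.

Second, start windows from the vectors $z_0$ of a basis of $\ker G$. On such a window, $\Ex|X(s)-X(0)-sFz_0|^2=O(s^3)$, so the difference quotients along $s=2^{-k}$ converge almost surely to $Fz_0$.

The difference $H$ of two drifts that agree with these findings satisfies $Hz\in\R\,Gz$ for every $z$. The linear map $Gz\mapsto Hz$ is then well defined, and every nonzero vector of its domain is an eigenvector. Hence $H\in\R\,G$. So $F^\perp$ is known, and we are done if $G=0$.

Otherwise, start a last window of length $T'$ from a standard Gaussian $z$. The stochastic flow is linear and invertible, so $Gz(s)\ne0$ almost surely for each $s$. Apply \eqref{theta} on this window.
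\end{proof}

\begin{remark}
The robustness analysis in \cite{SJ} assumes that the evaluation error $\Delta M$ lies below a threshold $\epsilon$. Theorems \ref{lower}(i) and \ref{cont} give the exact cost of this requirement under continuous observation. Let $d=1$, fix $Y$, and define $q_\delta$ by $\Pb(|\xi|>q_\delta)=\delta$. The infimum of the durations for which $\|\hat M-M_\theta(Y)\|\le\epsilon$ can be ensured with probability $1-\delta$ for all $\theta$ is
\[
q_\delta^2\,\|G^\top YE+E^\top YG\|^2/\epsilon^2 .
\]
It is achieved without any prior knowledge of $\Sigma$.
\end{remark}

\subsection{Analysis of sampled observation}

Now the state is seen only at the times $kh$, and the inputs are constant between these times. Let $\Ex_k$ denote conditional expectation given $W$ and $\beta$ up to time $kh$. Define
\[
\zeta_k=\frac{z(kh)}{|z(kh)|},\qquad y_k=\frac{X((k+1)h)-X(kh)}{|z(kh)|},
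\]
with $\zeta_k=0$ and $y_k=0$ if $z(kh)=0$. This normalization is what removes the need for stability. By linearity, there are a matrix $F_h$ and a linear map $\cG_h:\Sy^p\to\Sy^n$ such that
\[
\Ex_k[y_k]=hF_h\zeta_k,\qquad \Ex_k[y_ky_k^\top]=h\,\cG_h(\zeta_k\zeta_k^\top).
\]

Put $\cA_{F,\cG}(Z)=E^\top FZ+ZF^\top E+E^\top\cG(Z)E$. During one step, the normalized process moves from $\zeta_k$ to $\zeta_k+E^\top y_k$. Its first and second moment equations give
\[
e^{hE^\top F}=I+hE^\top F_h,\qquad e^{h\cA_{F,\cG}}=I+h\cA_{F_h,\cG_h}.
\]
Let $\ell_h(\cdot)=h^{-1}\log(I+h\,\cdot)$, defined by the power series, and set
\[
f_h(F')=E\,\ell_h(E^\top F'),\qquad
g_h(F',\cG')(Z)=E\big[\ell_h(\cA_{F',\cG'})(Z)-\cA_{f_h(F'),0}(Z)\big]E^\top .
\]
For small $h$, we have $F=f_h(F_h)$ and $\cG=g_h(F_h,\cG_h)$ exactly. The power series also shows that, on bounded sets,
\begin{equation}\label{lip}
f_h(F')-F'\ \text{ and }\ g_h(F',\cG')-\cG'\ \text{ are Lipschitz with constant }O(h).
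\end{equation}
Let $\mathcal C$ be the closed convex cone of the maps $\cG$ of all systems \eqref{sde}, with any number of Brownian motions. We can now give the algorithm, which does not need to know $d$.

\begin{algorithm}[H]
\caption{Efficient learning from one sampled trajectory}\label{algo}
\algrenewcommand\algorithmicrequire{\textbf{Initialization:}}
\begin{algorithmic}[1]
\Require Choose positive integers $T$ and $1/h$. Set $K=T/h$ and $\eta=h^{1/8}$.
\State For $k=0,\dots,K-1$ and $i=\lfloor kh\rfloor$, record $(\zeta_k,y_k)$ while applying on $[kh,(k+1)h)$ the input
\[(u,v)=L_0X(kh)+\max\{1,|X(i)|\}\,\big(\beta(kh)-\beta(i)\big).\]
\State Let $\tilde F$ minimize $\sum_k|y_k-hF'\zeta_k|^2$, and let $\tilde\cG$ minimize $\sum_k\|y_ky_k^\top-h\cG'(\zeta_k\zeta_k^\top)\|_F^2$ over linear maps $\cG'$.
\State Let $\hat\cG$ be the Euclidean projection of $g_h(\tilde F,\tilde\cG)$ onto $\mathcal C$, and set $\hat\Omega_k=(\hat\cG(\zeta_k\zeta_k^\top)+\eta I_n)^{-1}$.
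\State Let $\check F$ minimize $\sum_k(y_k-hF'\zeta_k)^\top\hat\Omega_k(y_k-hF'\zeta_k)$, and set $\hat F=f_h(\check F)$.
\State Output the stabilizing solution $\hat P$ for $(\hat F,\hat\cG)$. If any step is undefined, output zero.
\end{algorithmic}
\end{algorithm}

To obtain a locally uniform result, we work along an arbitrary sequence in which
\begin{equation}\label{seq}
T\to\infty,\quad h\to0,\quad\text{and the systems converge to one satisfying Assumptions \ref{A2} and \ref{A3}.}
\end{equation}
The symbols $F$, $G_j$, $\cG$, $\sigma$ and $P$ refer to the current system, and constants are uniform along the sequence. Put $\sigma_k=\sigma(\zeta_k)$, let $s_k$ be its smallest singular value, and define
\[
\omega_k=\frac{\eta}{\eta+s_k^2},\qquad \bar\omega=\frac1K\sum_k\omega_k .
\]
The next lemma shows that the required excitation holds automatically.

\begin{lemma}\label{exc}
Along \eqref{seq}, the following properties hold:
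\begin{enumerate}[(i)]
\item with probability tending to one, $K^{-1}\sum_k\phi(\zeta_k)^2\ge c\|\phi\|^2$ for all homogeneous polynomials $\phi$ of degrees $1,\dots,d+1$;
\item $\Ex\bar\omega\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|x|\le1$, let $z^x$ be the process of Lemma \ref{dens} for the limit system with $X(0)=x$. For $f$ continuous on the closed unit ball of $\R^p$, put
\[
\mu_x(f)=\int_0^1\Ex f\big(z^x(s)/|z^x(s)|\big)\,ds .
\]
By Lemma \ref{dens}, the probability measure $\mu_x$ gives no mass to the zeros of a nonzero homogeneous polynomial. Since $z^x(s)$ is continuous in $x$ and almost surely nonzero, $\mu_x(f)$ is continuous in $x$.

Condition on the past at an integer time $i$, and divide the path on $[i,i+1)$ by $\max\{1,|X(i)|\}$. The result has the law of the first time unit of the experiment, started at $x_i=X(i)/\max\{1,|X(i)|\}$. Suppose that this first unit is started at points of the unit ball converging to $x$. Gronwall's inequality gives $z(\lfloor s/h\rfloor h)\to z^x(s)$ in $L^2$ for $0<s<1$, and hence $\Ex[h\sum_{k<1/h}f(\zeta_k)]\to\mu_x(f)$. By compactness, this convergence is uniform in the starting point. The averages over the unit intervals, minus their conditional means, are bounded martingale differences. Therefore
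\begin{equation}\label{lln}
\frac1K\sum_kf(\zeta_k)-\frac1T\sum_{i=0}^{T-1}\mu_{x_i}(f)\to0\quad\text{in }L^2 .
\end{equation}

For each degree, $\mu_x(\phi^2)$ is positive and continuous on the compact set $|x|\le1$, $\|\phi\|=1$. Applying \eqref{lln} to finitely many monomials proves (i).

For (ii), fix $\eta_0>0$ and let $f_{\eta_0}(\zeta)=\eta_0/(\eta_0+s(\zeta)^2)$, where $s(\zeta)$ is the smallest singular value of $\sigma(\zeta)$ for the limit system. Then $\omega_k\le f_{\eta_0}(\zeta_k)+o(1)$ uniformly, so \eqref{lln} gives $\limsup\Ex\bar\omega\le\max_x\mu_x(f_{\eta_0})$. Since $s(\zeta)>0$ for $\mu_x$-almost all $\zeta$, Dini's theorem shows that this maximum tends to zero as $\eta_0\downarrow0$.
\end{proof}

\begin{theorem}\label{samp}
Put $\xi=W(T)/\sqrt T\sim\mathcal N(0,I_d)$. Along \eqref{seq}, Algorithm \ref{algo} satisfies
\[
\sqrt T(\hat\cG-\cG)=O_P(\sqrt h),\qquad \sqrt T(\hat F-F)=G[\xi]+o_P(1).
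\]
If the limit system also satisfies Assumption \ref{A1}, then $\sqrt T(\hat P-P)=\Pi[\xi]+o_P(1)$.
\end{theorem}

\begin{proof}
Let $w_k=W((k+1)h)-W(kh)$, $\varepsilon_k=y_k-hF_h\zeta_k$ and $r_k=\varepsilon_k-\sigma_kw_k$. These are martingale differences. Since $|\zeta_k|\le1$, the moment estimates for a linear equation over one step give
\begin{equation}\label{mom}
\Ex_k|y_k|^4\le ch^2,\qquad \Ex_k|\varepsilon_k|^2\le ch,\qquad \Ex_k|r_k|^2\le ch^2 .
\end{equation}

\emph{Step 1: the diffusion.} By Lemma \ref{exc}(i), both normalized Gram matrices in line 2 have bounded inverses with probability tending to one. Orthogonality of martingale differences and \eqref{mom} give
\[
\tilde F-F_h=O_P(T^{-1/2}),\qquad \tilde\cG-\cG_h=O_P(K^{-1/2}).
\]
The projection onto $\mathcal C$ does not increase the distance to $\cG$. By \eqref{lip},
\[
\Delta:=\hat\cG-\cG=O_P(K^{-1/2}+hT^{-1/2})=O_P(K^{-1/2}),
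\]
which is the first claim.

\emph{Step 2: replacing the weights.} Put $\Omega_k=(\sigma_k\sigma_k^\top+\eta I_n)^{-1}$ and
\[
\cJ(H)=\frac1K\sum_k\Omega_kH\zeta_k\zeta_k^\top,\qquad U=\frac1{\sqrt T}\sum_k\Omega_k\varepsilon_k\zeta_k^\top .
\]
Define $\hat\cJ$ and $\hat U$ in the same way with $\hat\Omega_k$. The normal equation of line 4 is $\hat\cJ(\sqrt T(\check F-F_h))=\hat U$. With $\Delta_k=\Delta(\zeta_k\zeta_k^\top)$, we have
\[
\hat\Omega_k-\Omega_k=-\Omega_k\Delta_k\hat\Omega_k=-\Omega_k\Delta_k\Omega_k+\Omega_k\Delta_k\hat\Omega_k\Delta_k\Omega_k,
\]
and both weights have spectral norm at most $\eta^{-1}$. Hence $\hat\cJ-\cJ=O_P(K^{-1/2}\eta^{-2})$.

In $\hat U-U$, expand the term linear in $\Delta$ in a fixed basis of linear maps. Each coordinate of $\Delta$ then multiplies a martingale of $L^2$ norm $O(\eta^{-2})$, so this term is $O_P(K^{-1/2}\eta^{-2})$. The quadratic term is at most
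\[
c\|\Delta\|^2\eta^{-3}T^{-1/2}\sum_k|\varepsilon_k|=O_P(K^{-1/2}\eta^{-3}).
\]
The contribution of the $r_k$ to $U$ is $O_P(\sqrt h/\eta)$. All these errors tend to zero, because $K\ge1/h$ and $\eta=h^{1/8}$. Consequently, $H_0=\sqrt T(\check F-F_h)-G[\xi]$ satisfies
\begin{equation}\label{normal}
\cJ(H_0)=\Upsilon+o_P(1)(1+\|H_0\|_F),\qquad
\Upsilon=\frac1{\sqrt T}\sum_k\Omega_k\sigma_kw_k\zeta_k^\top-\frac1K\sum_k\Omega_k\sigma_k\xi\,\zeta_k^\top .
\end{equation}

\emph{Step 3: bounds on $\Upsilon$.} The singular value decomposition of $\sigma_k$ gives
\[
\eta\|\Omega_k\sigma_k\|_2^2\le\omega_k,\qquad \|I_d-\sigma_k^\top\Omega_k\sigma_k\|_2=\omega_k\le1 .
\]
The first sum in $\Upsilon$ has second moment at most $d\,\Ex\bar\omega/\eta$. The second has norm at most $|\xi|\sqrt{\bar\omega/\eta}$. Moreover, since $\sum_kw_k=\sqrt T\xi$,
\[
\big(\langle\Upsilon,G_j\rangle\big)_{j\le d}=\frac1{\sqrt T}\sum_k(\sigma_k^\top\Omega_k\sigma_k-I_d)w_k-\frac1K\sum_k(\sigma_k^\top\Omega_k\sigma_k-I_d)\xi .
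\]
Here the first term has second moment at most $d\,\Ex\bar\omega$, and the second has norm at most $|\xi|\bar\omega$. By Lemma \ref{exc}(ii),
\begin{equation}\label{ups}
\|\Upsilon\|_F=o_P(\eta^{-1/2}),\qquad \langle\Upsilon,G_j\rangle=o_P(1).
\end{equation}

\emph{Step 4: coercivity.} Let $H^\perp$ be the component of $H$ orthogonal to $G_1,\dots,G_d$. By Lemma \ref{alg}(i) and compactness, the polynomial $\Gamma(z)Hz=\Gamma(z)H^\perp z$ has norm at least $c\|H^\perp\|_F$, uniformly near the limit system. For every $y\in\R^n$,
\[
y^\top\Omega_ky\ge c|y|^2,\qquad
y^\top\Omega_ky\ge\eta^{-1}\operatorname{dist}(y,\operatorname{range}\sigma_k)^2\ge c\,\eta^{-1}|\Gamma(\zeta_k)y|^2 .
\]
Take $y=H\zeta_k$, and use Lemma \ref{exc}(i) in degrees $1$ and $d+1$. With probability tending to one,
\begin{equation}\label{coer}
\langle\cJ(H),H\rangle\ge c\big(\|H\|_F^2+\eta^{-1}\|H^\perp\|_F^2\big)\quad\text{for all }H .
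\end{equation}

\emph{Step 5: conclusion.} Put $\kappa^2=\|H_0\|_F^2+\eta^{-1}\|H_0^\perp\|_F^2$. The matrices $G_j$ of the limit system are linearly independent, so $H_0=H_0^\perp+G[\theta]$ with $|\theta|\le c\kappa$. Thus \eqref{ups} gives $|\langle\Upsilon,H_0\rangle|\le o_P(1)\kappa$. Taking the inner product of \eqref{normal} with $H_0$ and using \eqref{coer}, we get
\[
c\kappa^2\le o_P(1)(\kappa+\kappa^2).
\]
Hence $\kappa=o_P(1)$. The claim for $\hat F$ follows from \eqref{lip}, and the claim for $\hat P$ from Lemma \ref{ric}.
\end{proof}

We can now state the exact risk. Write $P(\Sigma')$ for the stabilizing solution of $\Sigma'$.

\begin{theorem}\label{main}
Let $\Sigma$ satisfy Assumption \ref{A1}. Suppose that either (a) $d=1$, or (b) Assumptions \ref{A2} and \ref{A3} hold. Then, for every norm and every $t>0$,
\[
\lim_{r\downarrow0}\ \liminf_{T\to\infty}\ \inf\ \sup_{\|\Sigma'-\Sigma\|\le r}\Pb_{\Sigma'}\big(\sqrt T\|\hat P-P(\Sigma')\|>t\big)=\Pb\big(\|\Pi[\xi]\|>t\big),
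\]
where the infimum is over all experiments of duration $T$ and all estimators. The same holds with $\limsup$. In case (b), Algorithm \ref{algo} attains this value with any steps $h=h(T)\to0$.
\end{theorem}

\begin{proof}
Theorem \ref{lower}(ii) gives the lower bound. For the upper bound, use Theorem \ref{cont}(ii) with $T'=T-1$ and Lemma \ref{ric} in case (a), and Theorem \ref{samp} with duration $\lfloor T\rfloor$ in case (b). In both cases, $\sqrt T(\hat P-P(\Sigma'))$ converges in law to $\Pi[\xi]$ along every sequence with $\Sigma'\to\Sigma$ and $T\to\infty$. The law of $\|\Pi[\xi]\|$ has no atom at $t>0$, so the probabilities converge along every such sequence. This gives the upper bound.
\end{proof}

\begin{remark}
For $d=1$ and $\Pi\ne0$, accuracy $\epsilon$ with confidence $1-\delta$ thus costs a duration $q_\delta^2\|\Pi\|^2/\epsilon^2$ to leading order. The same proofs apply to any smooth function of $(F,\cG)$, including the gain $L^*$. Theorem \ref{samp} is asymptotic: how small $h$ and how large $T$ must be depends on the system, and so possibly on $n$. For $d\ge\max\{n,2\}$, we claim only the lower bound.
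\end{remark}

\section{Efficiency analysis of least squares PI}

In this section, $d=1$ and Assumption \ref{A1} holds. We compare the optimal variance $\|\Pi\|_F^2$ with that of \cite[Algorithm 2]{SJ}, granting that algorithm exact time integrals.

Divide $[0,\tau]$ into windows $I_1,\dots,I_N$ of lengths $\tau_1,\dots,\tau_N$. A \emph{design} is an experiment of duration $\tau$ that resets only between windows and satisfies $\Ex\int_0^\tau|z|^4ds<\infty$. It may be chosen with full knowledge of the system. We run it $\cH$ times independently, so $T=\cH\tau$, and write $\hat\Ex$ for the average over the runs.

For a gain $L$, the regression of \cite[Proposition 3.1]{SJ} has the unknown $\vartheta=(Y,\tilde B_1,\tilde B_2,\tilde D)$, with $Y$ and $\tilde D$ symmetric. It reads $\hat\Phi_L\vartheta=\hat\Theta_L$, where
\begin{align*}
(\hat\Phi_L\vartheta)_i&=\hat\Ex\int_{I_i}\Big\{d(X^\top YX)-\big[2(u-L_uX)^\top\tilde B_1X+2(v-L_vX)^\top\tilde B_2X+u^\top\tilde Du-X^\top L_u^\top\tilde DL_uX\big]ds\Big\},\\
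(\hat\Theta_L)_i&=-\hat\Ex\int_{I_i}X^\top\big(Q+L_u^\top RL_u-\gamma^2L_v^\top L_v\big)X\,ds .
\end{align*}
From $\hat\vartheta_L=\hat\Phi_L^+\hat\Theta_L$, the inner loop updates $L_u$ to $-(R+\tilde D)^{-1}\tilde B_1$, and the outer loop updates $L_v$ to $\gamma^{-2}\tilde B_2$.

We assume that $\Phi=\Ex\hat\Phi_{L^*}$ has full column rank, which is the purpose of the rank condition in \cite[Lemma 3.3]{SJ}. We also grant that the iteration succeeds: it ends at a gain $\hat L$ that is fixed by both updates and tends to $L^*$ in probability. Let $\hat P_{\rm LS}$ be the first component of $\hat\vartheta_{\hat L}$. Let $Y_i\in\Sy^n$ be the first component of the $i$-th column of $\Phi^+$, and put $Z_i=\Ex\int_{I_i}XX^\top ds$.

\begin{lemma}\label{lsvar}
As $\cH\to\infty$, $\sqrt T(\hat P_{\rm LS}-P)$ converges in law to a centered Gaussian matrix whose expected squared Frobenius norm is
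\[
V_{\rm LS}=\tau\sum_{i=1}^N\|Y_i\|_F^2\ \Ex\int_{I_i}(2X^\top PGz)^2ds .
\]
Moreover,
\begin{equation}\label{frame}
Y=\sum_{i=1}^N\langle\cL_*(Y),Z_i\rangle\,Y_i\quad\text{for all }Y\in\Sy^n .
\end{equation}
\end{lemma}

\begin{proof}
Put $\vartheta(Y)=(Y,B_1^\top Y+D^\top YC,B_2^\top Y,D^\top YD)$. It\^o's formula gives
\begin{equation}\label{ito}
(\hat\Phi_L\vartheta(Y))_i=\hat\Ex\int_{I_i}X^\top\cL_L(Y)X\,ds+\chi_i(Y),\qquad \chi_i(Y)=\hat\Ex\int_{I_i}2X^\top YGz\,dW .
\end{equation}
Taking expectations at $L=L^*$ and applying $\Phi^+$ proves \eqref{frame}.

For $L$ near $L^*$, let $P_L$ solve $\Lambda_L^\top M(P_L)\Lambda_L=0$. By \eqref{gare},
\[
\cL_L(P-P_L)=\Lambda_L^\top M(P)\Lambda_L=(\Lambda_L-\Lambda_{L^*})^\top M(P)(\Lambda_L-\Lambda_{L^*}),
\]
so $P_L-P=O(\|L-L^*\|^2)$. The law of large numbers gives $\hat\Phi_{\hat L}\to\Phi$ in probability. Hence, with probability tending to one, \eqref{ito} yields
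\[
\hat\vartheta_{\hat L}=\vartheta(P_{\hat L})-\hat\Phi_{\hat L}^+\chi(P_{\hat L}).
\]
The linear map $\chi$ is $O_P(\cH^{-1/2})$. The updates are smooth and send $\vartheta(P)$ to $L^*$. Thus $\|\hat L-L^*\|\le c\|\hat L-L^*\|^2+O_P(\cH^{-1/2})$, and so $\hat L-L^*=O_P(\cH^{-1/2})$. It follows that
\[
\hat P_{\rm LS}-P=-\sum_i\chi_i(P)Y_i+o_P(\cH^{-1/2}).
\]
Stochastic integrals over different windows are uncorrelated. The central limit theorem and the It\^o isometry complete the proof.
\end{proof}

\begin{theorem}\label{gap}
Suppose that $D=0$ and $C^\top P+PC\ge\lambda I_n$ with $\lambda>0$. Then every design for which $\Phi$ has full column rank satisfies
\[
V_{\rm LS}\ge\frac{\lambda^2\,n^2(n+1)^2}{4\,\|\cL_*\|_{\rm op}^2},
\]
where $\|\cdot\|_{\rm op}$ is the operator norm induced by the Frobenius norm.
\end{theorem}

\begin{proof}
Since $2X^\top PGz\ge\lambda|X|^2$ and $Z_i\ge0$, Jensen's inequality gives
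\[
\Ex\int_{I_i}(2X^\top PGz)^2ds\ge\frac{\lambda^2(\operatorname{tr}Z_i)^2}{\tau_i}\ge\frac{\lambda^2\|Z_i\|_F^2}{\tau_i}.
\]
As $\sum_i\tau_i=\tau$, the Cauchy--Schwarz inequality yields
\[
V_{\rm LS}\ge\lambda^2\Big(\sum_i\|Y_i\|_F\|Z_i\|_F\Big)^2 .
\]
Taking the trace of \eqref{frame} as an identity between operators on $\Sy^n$, we obtain
\[
\frac{n(n+1)}2=\sum_i\langle\cL_*(Y_i),Z_i\rangle\le\|\cL_*\|_{\rm op}\sum_i\|Y_i\|_F\|Z_i\|_F .
\]
Combining the last two displays proves the theorem.
\end{proof}

By comparison, the optimal variance is at most $n\|\Pi\|_2^2$. Next, we consider ordinary least squares for the drift,
\[
F_{\rm OLS}=\Big(\hat\Ex\sum_i\int_{I_i}dX\,z^\top\Big)\Big(\hat\Ex\int_0^\tau zz^\top ds\Big)^{-1},
\]
which is the continuous-time form of the first stage in \cite{LW}.

\begin{proposition}\label{ols}
For every design with $\bar Z=\tau^{-1}\Ex\int_0^\tau zz^\top ds>0$, the Gaussian limit of $\sqrt T(F_{\rm OLS}-F)$ has expected squared Frobenius norm at least $\|G\|_*^2$. If $\operatorname{rank}G\ge2$, this is strictly larger than the value $\|G\|_F^2$ attained in Section 4.
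\end{proposition}

\begin{proof}
By the central limit theorem and the It\^o isometry, the expected squared norm is $\tau^{-1}\Ex\int_0^\tau\|Gzz^\top\bar Z^{-1}\|_F^2\,ds$. The matrix in the integrand has rank at most one, so its Frobenius and nuclear norms agree. Its average is $G$, and Jensen's inequality gives the bound.
\end{proof}

\section{Examples}

In this section, we evaluate the bounds on two examples.

\textbf{Example 1.} ($n$-dimensional case) Let $n\ge2$ and $d=m_1=m_2=1$. Let $\Xi$ be the skew-symmetric tridiagonal matrix with superdiagonal entries $1/4$, so that $\|\Xi\|_2\le1/2$. Set
\[
A=-I_n+\Xi,\quad B_1=B_2=e_1,\quad C=I_n,\quad D=0,\quad Q=I_n,\quad R=\gamma=1 .
\]
The pair $(A,e_1)$ is controllable and $C$ has rank $n$, so Assumptions \ref{A2} and \ref{A3} hold. Equation \eqref{gare} holds with $P=I_n$ and $L_v^*=-L_u^*=e_1^\top$, and
\[
\cL_*(Y)=-Y+(Y\Xi-\Xi Y).
\]
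The commutator is a skew-adjoint operator of norm at most one. Hence $\cL_*$ is Hurwitz and $\|\cL_*\|_{\rm op}^2\le2$. By \eqref{Pi}, $\Pi=2I_n$.

The optimal error in the spectral norm is therefore $2|\xi|/\sqrt T$ to leading order, in every dimension. The optimal Frobenius variance is $4n$. Theorem \ref{gap} with $\lambda=2$ gives, for every design with a regression of full rank,
\[
\frac{V_{\rm LS}}{\|\Pi\|_F^2}\ge\frac{n(n+1)^2}{8}.
\]
To match the asymptotic variance of Algorithm \ref{algo}, least squares PI thus needs more than $150$ times as much observation time for $n=10$, and more than $10^5$ times as much for $n=100$. By Proposition \ref{ols}, ordinary least squares loses a factor of at least $n$ in estimating $F$.

\textbf{Example 2.} (2-dimensional case) Both examples in \cite{SJ} are controllable and have $\operatorname{rank}[C\ D]=2$, so they satisfy Assumptions \ref{A2} and \ref{A3}. For the first one, solving \eqref{Pi} with the coefficients and the matrix $P$ printed there gives
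\[
\Pi\approx\begin{bmatrix}0.0221&0.0205\\0.0205&0.0175\end{bmatrix},\qquad \|\Pi\|_F\approx0.040 .
\]
The optimal error is asymptotically a multiple of this matrix, of root mean square size $0.040/\sqrt T$. The error of the simulation reported in \cite{SJ} is
\[
\begin{bmatrix}-0.0013&0.0043\\0.0043&-0.0096\end{bmatrix},
\]
with Frobenius norm $0.0114$. Its component along $\Pi$ has norm below $0.001$. In that run, more than $99\%$ of the squared error therefore lies in directions in which an optimal method has no first-order error.

\end{document}
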